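\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\pbb}{\mathbb{P}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\xb}{\bm{x}}
\newcommand{\yb}{\bm{y}}
\newcommand{\ab}{\bm{a}}
\newcommand{\nb}{\bm{n}}
\newcommand{\Nb}{\bm{N}}
\newcommand{\Xd}{\bm{X}_{1:d}}
\newcommand{\Yd}{\bm{Y}_{1:d}}
\newcommand{\one}{\bm{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A de Finetti theorem for limit sets, and the links between\\ extremal representations of exchangeable sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limit set of a scaled sample cloud connects several representations of extremal dependence. We determine which limit sets can occur for infinite exchangeable sequences with exponential margins. Their gauge functions are exactly those of factor models, and they are characterized by a resampling inequality. No density or smoothness is assumed. We then ask which limit sets, hidden regular variation limits and conditional extreme value limits can belong to the same exchangeable sequence. We give necessary and sufficient conditions, in all dimensions simultaneously, when the residual tail dependence coefficient satisfies $\eta_2<1$ and the conditional limit has location $\alpha t+\text{const}$ and scale $t^\beta$, with $0\le\beta<1$ and $(\alpha,\beta)\neq(0,0)$. One consequence is the sharp inequality $\alpha\le(2-1/\eta_2)\lim_{d}\eta_d$, which links conditional extremes to the Ledford--Tawn coefficients even if no limit set exists. Finally, in samples of size $n$, finite exchangeable vectors of length much greater than $\sqrt n$ have the same fixed-dimensional limit sets as infinite ones, and the exponent $1/2$ cannot be lowered.
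\end{abstract}

\section{Introduction}

The joint tail of a random vector can be described in several ways, each suited to a different part of the sample space. Multivariate regular variation records which components are large together with a probability comparable to that of a marginal extreme. Hidden regular variation \citep{LT96,Resnick02} measures how rare simultaneous extremes are when that probability is of smaller order. The conditional extreme value model \citep{HT04,HR07} describes the remaining components when one of them is large. A fourth description is geometric: in light-tailed margins, a large sample may settle on a deterministic limit set after scaling \citep{DMR88,KR91,BEN10}.

Building on \citet{Nolde14}, \citet{NW22} showed that the limit set, or equivalently its gauge function, contains the residual tail dependence coefficients, the exponents of \citet{WT13} and \citet{SWT20} and, under conditions on the density, the indices of the conditional extremes normalization. They also showed that gauge functions are marginalized by minimization, and used this to find the limit set of the common-factor model of \citet{HW19}. Gauge functions have since become statistical models in their own right \citep{WC24}, with recent attention on many variables at once \citep{KW25,PW26}.

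This work raises two converse questions. The first reverses marginalization: which gauge functions can be extended to a model for arbitrarily many variables? The second asks whether the known links between the representations are the only ones. \citet{NW22} note the lack of an evident relation between conditional extremes and the Ledford--Tawn coefficients, and they leave open the study of links that do not pass through a limit set.

We treat both questions for infinite exchangeable sequences, the basic models for a homogeneous population of unspecified size. Theorem~\ref{thm:main} shows that their gauge functions in exponential margins are exactly those of the form
\[
 g_d(\xb)=\inf_{(c,f)}\Big\{c+\sum_{i=1}^d f(x_i)\Big\},
\]
with the same family of pairs $(c,f)$ in each dimension $d$. The minimization over a common factor, which \citet{NW22} found in one model, is therefore the general case. The theorem also gives an intrinsic criterion: unbiased resampling of the coordinates of a point must not increase the gauge on average. For a single set in a fixed dimension, finitely many such inequalities decide extendibility (Theorem~\ref{thm:fixed}).

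Exchangeability forces new links between the representations, which we list in Theorem~\ref{thm:nec}. Theorem~\ref{thm:suff} shows that the list is complete when the bivariate residual tail dependence coefficient is below one and the conditional normalization has the usual linear location and power scale, with indices $\alpha,\beta\in[0,1)$ not both zero. Any limit sets, hidden limits and conditional limit that respect the list then belong to a single exchangeable sequence.

The closest earlier results in extreme value theory concern max-stable laws. \citet{Mai20a} represents all exchangeable max-stable sequences, and \citet{Mai20b} surveys extendibility within other families. These results do not cover limit sets or hidden regular variation. \citet{KR91} identified the possible limit sets of a single random vector, and \citet{BEN12} showed that the limit shape is sensitive to perturbations that leave the asymptotics of maxima unchanged. Our constructions are in the spirit of both papers. The link between limit sets and large deviations is developed by \citet{deValk16}. The large deviation results of \citet{DZ92} for exchangeable sequences concern a different regime, in which the number of terms grows. Finally, the duality between H\"older-type inequalities and minima of affine functions is known in tropical geometry, for symmetric matrices \citep{CC12} and for truncated moment cones \citep{BRSVY22}. We use the same idea.

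Section~\ref{sec:def} collects the definitions. Section~\ref{sec:sets} characterizes the limit sets and treats finite sequences. Section~\ref{sec:links} contains the results on links. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:disc} discusses what remains open.

\section{Background and definitions}
\label{sec:def}

\subsection{Exchangeable sequences}

Unless stated otherwise, $X_1,X_2,\ldots$ is an infinite exchangeable sequence with standard exponential margins, and $\Xd=(X_1,\ldots,X_d)$. By de Finetti's theorem \citep[see][Chapter~1]{Kallenberg05}, there is a random probability measure $M$ such that, for all $d$ and all Borel sets $I_i$,
\begin{equation}
 \pbb(X_1\in I_1,\ldots,X_d\in I_d)=\ebb\prod_{i=1}^dM(I_i). \label{eq:dF}
\end{equation}
Inequalities between vectors are componentwise, $\one$ is a vector of ones, and $\bar x$ is the mean of the coordinates of $\xb$. We write $P_d(t)=\pbb(\Xd>t\one)$. By~\eqref{eq:dF} and Jensen's inequality, $P_d(t)\ge e^{-dt}$ for $t\geq 0$.

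\subsection{Regular variation and hidden regular variation}

On the exponential scale, multivariate regular variation in every dimension is equivalent to the existence of the limits
\begin{equation}
 \chi_d(\xb)=\lim_{t\to\infty}e^t\,\pbb(\Xd>t\one+\xb),\qquad \xb\in\rbb^d,\ d\geq1. \label{eq:mrv}
\end{equation}
These determine the exponent measures by inclusion--exclusion. Under asymptotic independence they vanish for $d\ge2$, and one normalizes by $P_d$ instead. We say that the sequence has \emph{hidden limit} $S_d$ in dimension $d\ge2$ if
\begin{equation}
 \pbb(\Xd>t\one+\xb)/P_d(t)\to S_d(\xb)\in(0,\infty),\qquad t\to\infty,\quad\xb\in\rbb^d. \label{eq:hrv}
\end{equation}
In Pareto margins this is regular variation on $(0,\infty]^d$. There is then a \emph{residual tail dependence coefficient} $\eta_d\in(0,1]$ with $-\log P_d(t)\sim t/\eta_d$ and
\begin{equation}
 S_d(\bm 0)=1,\qquad S_d(\xb+u\one)=e^{-u/\eta_d}S_d(\xb),\quad u\in\rbb. \label{eq:hom}
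\end{equation}
Monotonicity and homogeneity make $S_d$ and $\chi_d$ continuous, so both convergences are locally uniform. We put $1/\eta_0=0$, $\eta_1=1$ and $\eta_\infty=\lim_d\eta_d$.

\subsection{Conditional extremes}

The sequence has \emph{conditional limit} $\bm Z=(Z_i)$ with \emph{slope} $\alpha$ if there are functions $a$ and $b>0$, with $a(t)/t\to\alpha$ and $b(t)/t\to0$, such that
\begin{equation}
 \left(X_1-t,\ \Big(\frac{X_{i+1}-a(X_1)}{b(X_1)}\Big)_{i\ge1}\right)\ \Big|\ X_1>t\quad\longrightarrow\quad(E,\bm Z),\qquad t\to\infty, \label{eq:ce}
\end{equation}
in finite-dimensional distributions. Here $E$ is standard exponential and independent of $\bm Z$, whose components are real-valued and non-degenerate. In particular, $(X_1,X_2)/t\to(1,\alpha)$ in probability given $X_1>t$.

\subsection{Limit sets}

Take $n$ independent copies of $\Xd$ and divide them by $\log n$. A compact set $G_d$ is the \emph{limit set} in dimension $d$ if the Hausdorff distance from this cloud to $G_d$ tends to zero in probability. By the criterion of \citet{BEN10}, restated as Proposition~1 of \citet{NW22}, this holds if and only if, as $t\to\infty$,
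\begin{align}
 e^t\,\pbb(\Xd/t\notin O)&\to0 &&\text{for every open $O$ containing $G_d$}, \tag{U}\label{U}\\
 e^t\,\pbb(\Xd/t\in O)&\to\infty &&\text{for every open $O$ meeting $G_d$}. \tag{L}\label{L}
\end{align}
Compactness of $G_d$ allows us to use real $t$ in place of $\log n$. We also apply \eqref{U} and \eqref{L} to finite measures.

If $\xb\in G_d$ and $0<r<1$, then \eqref{L} at $rt$ and \eqref{U} at $t$ show that $r\xb\in G_d$. Thus $G_d$ is star-shaped. By a \emph{gauge function} we mean a function $g(\xb)=\inf\{r>0:\xb\in rG\}$, where $G\subset[0,\infty)^d$ is non-empty, compact and star-shaped. It is positively homogeneous and satisfies $G=\{g\le1\}$, but it may be discontinuous or infinite.

Let $g_d$ be the gauge function of $G_d$. Replacing $t$ by $rt$ in \eqref{L} and \eqref{U} gives, for large $t$,
\begin{align}
 \pbb(\Xd/t\in O)&\ge e^{-rt} &&\text{for every neighbourhood $O$ of $\xb$, if }r>g_d(\xb), \label{eq:lower}\\
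 \pbb(\Xd/t\in O)&\le e^{-rt} &&\text{for some neighbourhood $O$ of $\xb$, if }r<g_d(\xb). \label{eq:upper}
\end{align}
The margins imply $g_1(x)=x$ and $g_d(\xb)\ge\max_ix_i$. Since $G_d$ is the projection of $G_{d+1}$, the gauge functions are \emph{consistent}:
\begin{equation}
 g_d(\xb)=\min_{z\ge0}g_{d+1}(\xb,z). \label{eq:cons}
\end{equation}

\section{Limit sets of exchangeable sequences}
\label{sec:sets}

\subsection{Representation}

A \emph{state} is a pair $(c,f)$, where $c\in[0,\infty)$ and $f:[0,\infty)\to[0,\infty]$ has at least one zero. The state is \emph{finite} if $\{f<\infty\}$ is a finite set.

A \emph{resampling scheme} is a random vector $\Nb=(N_1,\ldots,N_d)$ of non-negative integers that takes finitely many values and has $\ebb N_i=1$ for every $i$. We write $\xb^{(\nb)}$ for the vector in which $x_i$ is listed $n_i$ times. The symbol $g$ without a subscript denotes the gauge function in the dimension of its argument, and it is zero on the empty vector.

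\begin{theorem}
\label{thm:main}
For each $d\ge1$ let $g_d$ be a gauge function on $[0,\infty)^d$, with $g_1(x)=x$. The following are equivalent.
\begin{enumerate}[(i)]
\item Some infinite exchangeable sequence with standard exponential margins has limit set $\{g_d\le1\}$ in every dimension $d$.
\item There is a family $\FC$ of states such that, for all $d$ and $\xb$,
\begin{equation}
 g_d(\xb)=\inf_{(c,f)\in\FC}\Big\{c+\sum_{i=1}^df(x_i)\Big\}. \label{eq:rep}
\end{equation}
\item The $g_d$ are symmetric and consistent, and for all $d$, all $\xb$ and every resampling scheme $\Nb$,
\begin{equation}
 \ebb\,g(\xb^{(\Nb)})\le g_d(\xb). \label{eq:res}
\end{equation}
\end{enumerate}
In (ii), the family can be chosen so that its states are finite and the infimum is attained.
\end{theorem}

A state describes one way in which the measure $M$ can be unusual. With probability about $e^{-ct}$, it gives mass about $e^{-f(x)t}$ to values near $tx$. Most variables then lie near $t$ times a zero of $f$, and each variable that lies elsewhere adds its own cost. Formula~\eqref{eq:rep} selects the cheapest explanation of the point $\xb$.

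The proof is in Section~\ref{sec:constr}. We first record some consequences. Call a state \emph{compatible} with $(g_d)$ if $c+\sum_if(x_i)\ge g_d(\xb)$ for all $d$ and $\xb$. Every state in~\eqref{eq:rep} is compatible.

\begin{cor}
\label{cor:kappa}
Let $(g_d)$ satisfy the conditions of Theorem~\ref{thm:main}, and put $\kappa_d=g_d(\one)$ and $\kappa_0=0$.
\begin{enumerate}[(i)]
\item The sequence $(\kappa_d)_{d\ge0}$ is finite, non-decreasing and concave.
\item $g_d(\xb)\ge\kappa_d\,\bar x$ for all $\xb$.
\item If $g_2(1,\alpha)=1$, there is a compatible state with $f(\alpha)=0$ and $c+f(1)=1$. Moreover, $\alpha\kappa_d\le2-\kappa_2$ for all $d$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) follows from $\kappa_d=\inf\{c+df(1)\}$ for $d\ge1$, together with $c\ge0$ and $\kappa_1=1$. For (ii), use the scheme that lists one uniformly chosen coordinate $d$ times. For (iii), take a state attaining~\eqref{eq:rep} at $(1,\alpha)$. Since $c+f(1)\ge g_1(1)=1$, it has $f(\alpha)=0$ and $c+f(1)=1$. Compatibility at $\alpha\one$ gives $\alpha\kappa_d\le c$, and compatibility at $(1,1)$ gives $\kappa_2\le2-c$.
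\end{proof}

\subsection{Constructing a sequence from its states}
\label{sec:constr}

Call a state \emph{admissible} if $c+f(a)\ge a$ for all $a\geq0$. For such a state write $C(\ab)=c+\sum_if(a_i)$, and put
\[
 G_d(c,f)=\{r\ab:\ r\ge0,\ \ab\in\{f<\infty\}^d,\ rC(\ab)\le1\}\subset[0,1]^d.
\]
For a family $\FC$ of admissible states, let $G_d(\FC)$ be the closure of the union of these sets. A state compatible with $(g_d)$ is admissible, and it has $G_d(c,f)\subset\{g_d\le1\}$.

\begin{prop}
\label{prop:build}
Let $\FC$ be a family of admissible states with $G_1(\FC)=[0,1]$. Then some infinite exchangeable sequence with standard exponential margins has limit set $G_d(\FC)$ in every dimension $d$.
\end{prop}

We set up the construction so that it can be reused in Section~\ref{sec:links}. Fix $0<p<q<1$. A \emph{block} is a finite measure on $[0,\infty)^{\mathbb N}$ of the form
\[
 Q=\int_{s_0}^\infty \pbb(\bm Y^s\in\cdot)\,w(s)\dd s,\qquad s_0\ge1,
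\]
where each $\bm Y^s$ is exchangeable. We write $Y_1,Y_2,\ldots$ for the coordinates under $Q$. The block \emph{follows} a finite state $(c,f)$ if the terms of $\bm Y^s$ carry independent and identically distributed labels $L_i\in\{f<\infty\}$ such that, as $s\to\infty$,
\[
 w(s)=e^{-cs+o(s)},\qquad \pbb(L_i=a)=e^{-f(a)s+o(s)},\qquad Y_i^s=L_is+o(s).
\]
If $c=0$, we also require that $w(s)\le e^{-s^p}$, and that $Y_i^s=o(s^p)$ when $L_i=0$. All error terms are to have non-random, locally bounded majorants.

Every finite state is followed by its \emph{basic block}, defined by
\begin{equation}
 s_0=1,\qquad w(s)=e^{-cs-s^q},\qquad \pbb(L_i=a)\propto e^{-f(a)s},\qquad Y^s_i=L_is. \label{eq:basic}
\end{equation}
Indeed, since $f$ has a zero, the normalizing sum for the labels lies between one and the number of labels.

\begin{lemma}
\label{lem:block}
A block that follows a finite admissible state $(c,f)$ satisfies \eqref{U} and \eqref{L} with the set $G_d(c,f)$, for every $d$.
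\end{lemma}

\begin{proof}
Consider each of the finitely many values $\ab$ of $(L_1,\ldots,L_d)$, and let $\epsilon>0$. Suppose $C(\ab)>0$. For $s\le(1+\epsilon)t/C(\ab)$, the point $\Yd/t$ is within $\epsilon+o(1)$ of $G_d(c,f)$ in the maximum norm. Larger values of $s$, together with the labels $\ab$, have mass at most $e^{-(1+\epsilon)t+o(t)}$. If $C(\ab)=0$, then $c=0$ and $\ab=\bm0$ by admissibility. In that case $\max_{i\le d}Y_i>\epsilon t$ forces $s^p/t\to\infty$, so this event has mass $o(e^{-t})$. This proves \eqref{U}.

If $r>0$ and $rC(\ab)<1$, the labels $\ab$ and the values $s\in[rt,rt+1]$ have mass $e^{-rC(\ab)t+o(t)}$, and on this event $\Yd/t\to r\ab$. Such points $r\ab$ are dense in $G_d(c,f)$, which proves \eqref{L}.
\end{proof}

\begin{lemma}
\label{lem:mix}
Let $Q_1,Q_2,\ldots$ be non-zero finite measures. For each $l\ge1$, let $E_{l,t}$, $t\ge1$, be events, let $h_l>0$ be continuous on $[1,\infty)$, and suppose that $Q_k(E_{l,t})=o(h_l(t))$ for all $k$ in a set $K_l$. Then there are weights $\omega_k>0$ such that $\sum_k\omega_kQ_k$ is a probability measure and $\sum_{k\in K_l}\omega_kQ_k(E_{l,t})=o(h_l(t))$ for every $l$.
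\end{lemma}

\begin{proof}
Let $R_k$ be the largest of the total mass of $Q_k$ and the finite numbers $\sup_tQ_k(E_{l,t})/h_l(t)$, over those $l\le k$ for which $k\in K_l$. Take $\omega_k\propto2^{-k}/R_k$ and apply dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:build}]
For each $d$, choose a countable dense subset of $\bigcup_{\FC}G_d(c,f)$. Each chosen point $r\ab$ comes from some state. It still does so if we set $f=\infty$ except at $a_1,\ldots,a_d$ and at one zero. We may therefore assume that $\FC$ is countable and that its states are finite.

Mix their basic blocks. Condition \eqref{U} need only be checked for countably many neighbourhoods in each dimension. By Lemmas~\ref{lem:block} and~\ref{lem:mix}, the weights can thus be chosen so that the mixture $Q$ satisfies \eqref{U} with $G_d(\FC)$ for all $d$. An open set meeting $G_d(\FC)$ meets some $G_d(c,f)$, so \eqref{L} holds as well.

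It remains to standardize the margins. Let $H(y)=Q(Y_1>y)$. Since $G_1(\FC)=[0,1]$, we have $-\log H(y)\sim y$. With independent uniform variables $U_i$, put
\begin{equation}
 X_i=-\log\{(1-U_i)H(Y_i)+U_iH(Y_i-)\}. \label{eq:pit}
\end{equation}
This sequence is exchangeable and has standard exponential margins. For every $\epsilon>0$ there is a constant $C_\epsilon$ with $|X_i-Y_i|\le\epsilon Y_i+C_\epsilon$. Hence \eqref{U} and \eqref{L} pass from $\Yd$ to $\Xd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i)$\Rightarrow$(iii). Only~\eqref{eq:res} needs proof, and we may assume $g_d(\xb)<\infty$. Let $p_{\nb}=\pbb(\Nb=\nb)$, where $\nb$ ranges over the support of $\Nb$. Let $M_i$ be the mass that $M$ gives to the interval $(t(x_i-\epsilon),t(x_i+\epsilon))$. Since $\sum_{\nb}p_{\nb}n_i=1$, H\"older's inequality gives
\[
 \ebb\prod_iM_i=\ebb\prod_{\nb}\Big(\prod_iM_i^{n_i}\Big)^{p_{\nb}}\le\prod_{\nb}\Big(\ebb\prod_iM_i^{n_i}\Big)^{p_{\nb}}.
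\]
By~\eqref{eq:dF}, the left side is the probability of a box around $t\xb$. The expectations on the right are the probabilities of boxes around $t\xb^{(\nb)}$. Choose real numbers $r>g_d(\xb)$ and $r_{\nb}<g(\xb^{(\nb)})$. For small $\epsilon$, the bounds \eqref{eq:lower} and~\eqref{eq:upper} yield $r\ge\sum_{\nb}p_{\nb}r_{\nb}$, and~\eqref{eq:res} follows.

(iii)$\Rightarrow$(ii). It suffices to find, whenever $g_d(\xb)<\infty$, a finite compatible state with $C(\xb)=g_d(\xb)$. By consistency, choose $\yb=(\xb,z)$ with $g_{d+1}(\yb)=g_d(\xb)$. For $\bm u\in[0,\infty)^{d+1}$ define
\[
 \Gamma(\bm u)=\sup\{\ebb\,g(\yb^{(\Nb)}):\ \ebb\Nb=\bm u\},
\]
where $\Nb$ ranges over vectors of non-negative integers that take finitely many values. The function $\Gamma$ is concave and non-negative, and $\Gamma(\one)=g_d(\xb)$ by~\eqref{eq:res}. As $\one$ is an interior point, $\Gamma$ is finite everywhere and has a supergradient at $\one$. There are therefore real numbers $c,\sigma_1,\ldots,\sigma_{d+1}$ such that
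\[
 g(\yb^{(\nb)})\le c+\sum_{i=1}^{d+1}\sigma_in_i\quad\text{for all }\nb,\qquad\text{with equality at }\nb=\one.
\]
Taking $\nb=\bm0$ gives $c\ge0$, and letting $n_i\to\infty$ gives $\sigma_i\ge0$. Taking $\nb=(1,\ldots,1,0)$ gives $\sigma_{d+1}\le0$, by the choice of $z$.

Put $f(a)=\min\{\sigma_i:y_i=a\}$, with $\min\emptyset=\infty$. Then $f(z)=0$, so $(c,f)$ is a finite state. It is compatible by the last display and symmetry. Finally $C(\xb)\le c+\sum_i\sigma_i=g_d(\xb)$, so equality holds.

(ii)$\Rightarrow$(i). The states in~\eqref{eq:rep} are compatible, so $G_d(\FC)\subset\{g_d\le1\}$. If $g_d(\xb)\le1$ and $0<r<1$, then~\eqref{eq:rep} provides a state with $rC(\xb)\le1$. Thus $G_d(\FC)=\{g_d\le1\}$, and Proposition~\ref{prop:build} applies.
\end{proof}

\subsection{Extension from a fixed dimension}

A gauge function is often specified in one dimension only. To decide whether it extends, it is enough to consider resamples of that same size.

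\begin{theorem}
\label{thm:fixed}
Let $G\subset[0,\infty)^d$ be compact, star-shaped and symmetric under permutations, with $\max_{\xb\in G}x_1=1$ and gauge function $g_d$. Then $G$ is the limit set of the first $d$ terms of an infinite exchangeable sequence with standard exponential margins if and only if~\eqref{eq:res} holds for all $\xb$ and all schemes with $\sum_iN_i=d$. The sequence can then be chosen to have a limit set in every dimension.
\end{theorem}

The laws of these schemes form a polytope, and~\eqref{eq:res} is linear in the law. Only the finitely many vertices need to be checked.

\begin{proof}
For these schemes, the proof of (i)$\Rightarrow$(iii) uses only the limit set in dimension $d$. This gives necessity.

Conversely, let $\xb\in G$. Apply the supergradient argument on the simplex $\{\bm u\ge\bm0:\sum_iu_i=d\}$, which has $\one$ in its relative interior. Affine functions on this simplex are restrictions of linear ones. We obtain $g_d(\xb^{(\nb)})\le\sum_i\sigma_in_i$ whenever $\sum_in_i=d$, with equality at $\one$. The vertices of the simplex show that $\sigma=\min_i\sigma_i\ge0$.

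Put $c=d\sigma$ and $f(a)=\min\{\sigma_i:x_i=a\}-\sigma$. This state has $C(\ab)\ge g_d(\ab)$ on $[0,\infty)^d$, with equality at $\xb$. It is admissible, because $c+f(a)\ge g_d(a,z,\ldots,z)\ge a$ for a zero $z$ of $f$. The family $\FC$ of these states, over $\xb\in G$, has $G_d(\FC)=G$. Since every $f$ is non-negative and has a zero, $G_1(\FC)$ is the projection of $G$, namely $[0,1]$. Now apply Proposition~\ref{prop:build}.
\end{proof}

When $d=2$, the only non-trivial vertex chooses $(2,0)$ or $(0,2)$ with equal probability. The condition becomes $g_2(x,y)\ge(x+y)g_2(1,1)/2$, which can be read from a picture of $G$.

\begin{cor}
\label{cor:two}
A bivariate set $G$ as in Theorem~\ref{thm:fixed} comes from an infinite exchangeable sequence if and only if $x+y$ attains its maximum over $G$ on the diagonal.
\end{cor}

\subsection{Finite sequences}
\label{sec:finite}

For vectors of fixed finite length, the resampling inequality is not required. Every set $G$ satisfying the first sentence of Theorem~\ref{thm:fixed} is the limit set of an exchangeable vector of length $d$. To see this, take a dense sequence $\xb^k$ in $G$. Multiply a random permutation of $\xb^k$ by an independent variable with density proportional to $e^{-s-s^q}$. Then mix over $k$ by Lemma~\ref{lem:mix} and standardize by~\eqref{eq:pit}.

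How many variables are needed before the constraints of infinite exchangeability show in a sample of size $n$? For a vector of length $D$, the total variation bound of \citet{DF80} has order $1/D$, which would suggest $D\gg n$. Far fewer suffice.

\begin{prop}
\label{prop:finite}
For each $n$, let $\bm X^{n}$ be an exchangeable vector of length $D_n$ with standard exponential margins. Fix $d$, and suppose that $n$ independent copies of $\bm X^n_{1:d}$, divided by $\log n$, converge onto a compact set $G$.
\begin{enumerate}[(i)]
\item If $D_n/\sqrt n\to\infty$, there are infinite exchangeable sequences $\tilde{\bm X}^n$ with standard exponential margins whose $d$-dimensional clouds also converge onto $G$.
\item If $D_n=\lfloor n^r\rfloor$ with $0<r<1/2$, this conclusion can fail for $d=2$.
\end{enumerate}
\end{prop}

\begin{proof}
Criteria \eqref{U} and \eqref{L}, with $t=\log n$, apply equally to triangular arrays. Write $D=D_n$.

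(i) Form $\tilde{\bm X}^n$ by sampling the coordinates of $\bm X^n$ with replacement. Partition $[0,\infty)$ into finitely many intervals, and let $K_j$ be the number of coordinates of $\bm X^n$ in the $j$th interval. Consider a product of $d$ of these intervals, in which the $j$th appears $m_j$ times. Its probabilities under $\bm X^n_{1:d}$ and $\tilde{\bm X}^n_{1:d}$ are
\[
 P=\ebb\,\frac{\prod_j(K_j)_{m_j}}{(D)_d},\qquad \tilde P=\ebb\prod_j(K_j/D)^{m_j},
\]
where $(k)_m=k(k-1)\cdots(k-m+1)$. For $k\ge m\ge1$ we have $(k/m)^m\le(k)_m\le k^m$. If $K_j<m_j$ for some $j$, then either $K_j=0$ or $m_j\ge2$, so the product in $\tilde P$ is at most $(d/D)^2$. Therefore
\[
 d^{-d}P\le\tilde P\le d^dP+d^2/D^2.
\]
Conditions \eqref{U} and \eqref{L} can be tested on finite unions of such boxes, using a fixed fine partition scaled by $\log n$. Since $n/D^2\to0$, both conditions carry over.

(ii) Let one uniformly chosen coordinate be exponential conditioned to exceed $\log D$. Let the others be independent exponentials conditioned not to exceed it. The margins are standard exponential. For $D\geq3$, the bivariate density is within constant factors of $e^{-x-y}$ on $\{\min(x,y)\le\log D\}$, and it vanishes elsewhere. Hence
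\[
 G=\{(x,y)\in[0,\infty)^2:x+y\le1,\ \min(x,y)\le r\}.
\]
For $r<r'<1/2$, every infinite exchangeable sequence has $nP_2(r'\log n)\ge n^{1-2r'}$. This contradicts \eqref{U} for $G$.
\end{proof}

\section{Linking the representations under exchangeability}
\label{sec:links}

\subsection{Necessary links}

The first three parts of the next result do not need a limit set.

\begin{theorem}
\label{thm:nec}
Let an infinite exchangeable sequence with standard exponential margins have a hidden limit $S_d$ in every dimension $d\ge2$.
\begin{enumerate}[(i)]
\item The sequence $(1/\eta_d)_{d\ge0}$ is non-decreasing and concave.
\item For each $d$ there is a finite measure $\Lambda_d$, on the non-increasing right-continuous functions $m:\rbb\to[0,\infty)$, such that
\begin{equation}
 S_d(\xb)=\int\prod_{i=1}^dm(x_i)\,\Lambda_d(\mathrm dm). \label{eq:prod}
\end{equation}
\item If there is a conditional limit $\bm Z$ with slope $\alpha$, then $\bm Z$ is exchangeable and
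\begin{equation}
 \alpha\le\eta_\infty(2-1/\eta_2). \label{eq:link}
\end{equation}
\item If the limit sets exist, then $\eta_d=1/g_d(\one)$, and the slope of any conditional limit satisfies $g_2(1,\alpha)=1$.
\end{enumerate}
\end{theorem}

Inequality~\eqref{eq:link} has a simple explanation. If a large $X_1$ raises $X_2$, it does so through $M$, and therefore raises most of the sequence. Joint exceedances of every order then cannot be too rare. In particular, $\alpha>0$ implies both $\eta_2>1/2$ and $\eta_\infty>0$. The formula in (iv) is that of \citet{Nolde14}, which \citet{NW22} showed can fail for general vectors.

\begin{proof}
Write $A=M(t,\infty)$, so that $P_d(t)=\ebb A^d$.

(i) The moments of $A\in[0,1]$ are non-increasing and log-convex in $d$. Take logarithms, divide by $-t$ and let $t\to\infty$.

(ii) Put $\|m\|=\int m\varphi$, where $\varphi$ is the standard normal density. Let $\mathcal M$ be the set of non-negative, non-increasing, right-continuous functions with $\|m\|\le1$. These functions are uniformly bounded on compact intervals. By Helly's theorem and Fatou's lemma, $\mathcal M$ is compact in $L^1_{\rm loc}(\rbb)$. With $m_t(x)=M(t+x,\infty)$, define a measure on $\mathcal M$ by
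\[
 \Lambda^t(\cdot)=\ebb\big[\|m_t\|^d;\ m_t/\|m_t\|\in\cdot\,\big]/P_d(t).
\]
By Jensen's inequality its mass is at most $\int P_d(t+x)\varphi(x)\dd x/P_d(t)$. This is bounded in $t$, because~\eqref{eq:hrv} implies $\sup_{t\in\rbb}P_d(t-1)/P_d(t)<\infty$. Let $\Lambda_d$ be a weak limit point as $t\to\infty$.

By~\eqref{eq:dF}, the ratio in~\eqref{eq:hrv} equals $\int\prod_im(x_i)\,\Lambda^t(\mathrm dm)$. Integrate against $\prod_i\psi_i(x_i)$, where the $\psi_i$ are continuous with compact support, and pass to the limit. This gives~\eqref{eq:prod} almost everywhere. Both sides are right-continuous, so it holds everywhere.

(iii) Exchangeability of $\bm Z$ is inherited from $X_2,X_3,\ldots$. For $\alpha=0$, the inequality follows from (i). Otherwise let $0<\alpha'<\alpha$ and $B=M(\alpha't,\infty)$. The conditional limit gives $\ebb AB\ge\frac34e^{-t}$ for large $t$. As $\ebb A=e^{-t}$, it follows that $\ebb[A;B>\frac12]\ge\frac14e^{-t}$. By the Cauchy--Schwarz inequality,
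\[
 P_d(\alpha't)\ge2^{-d}\,\pbb(B>\tfrac12)\ge2^{-d-4}\,e^{-2t}/P_2(t).
\]
Hence $\alpha'/\eta_d\le2-1/\eta_2$ for all $d$, which gives~\eqref{eq:link}.

(iv) By Corollary~\ref{cor:kappa}(ii), the maximum of $\min_ix_i$ over $G_d$ is $1/g_d(\one)$. Then \eqref{U} and \eqref{L} give $-\log P_d(t)\sim tg_d(\one)$. Under a conditional limit, $(X_1,X_2)/t$ falls in any given neighbourhood of $(1,\alpha)$ with probability at least $e^{-t}/2$ for large $t$. Thus $(1,\alpha)\in G_2$ by \eqref{U}, and $g_2(1,\alpha)\ge1$ holds because of the margins.
\end{proof}

\subsection{Completeness of the links}

We now prescribe the limit sets, the hidden limits of all orders and the conditional limit together.

\begin{theorem}
\label{thm:suff}
Suppose that the following are given:
\begin{enumerate}[(a)]
\item gauge functions $(g_d)$ satisfying the conditions of Theorem~\ref{thm:main}, with $g_2(1,1)>1$;
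\item for each $d\ge2$, a function $S_d$ of the form~\eqref{eq:prod} that satisfies~\eqref{eq:hom} with $\eta_d=1/g_d(\one)$;
\item a solution $\alpha$ of $g_2(1,\alpha)=1$, and $\beta\in[0,1)$ with $(\alpha,\beta)\ne(0,0)$;
\item an infinite exchangeable sequence $\bm Z$ with non-degenerate margins, non-negative if $\alpha=0$.
\end{enumerate}
Then there is an infinite exchangeable sequence with standard exponential margins that has limit sets $\{g_d\le1\}$, hidden limits $S_d$ and conditional limit $\bm Z$. The normalization in~\eqref{eq:ce} is $a(t)=\alpha t+a_0$ and $b(t)=t^\beta$, for some constant $a_0$.
\end{theorem}

The proof adds one block for each order $j\geq1$ to the basic blocks. The $j$th block must dominate the joint exceedances of order $j$ and be negligible for every other order. The exponential rates are dictated by the limit sets and may coincide. We break these ties with factors $e^{O(s^p)}$, which do not affect the limit sets.

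\begin{proof}
Choose $\beta<p<q<1$, and write $\kappa_d=g_d(\one)$ and $\kappa_\infty=\sup_d\kappa_d$.

\emph{Step 1: the states.} For each $j\ge1$ we choose a compatible state $(c_j,f_j)$ and a zero $z_j$ of $f_j$, and we write $\sigma_j=f_j(1)$.
\begin{itemize}
\item For $j=1$, take the state in Corollary~\ref{cor:kappa}(iii), with $z_1=\alpha$.
\item For $j\ge2$ with $\kappa_j<\kappa_\infty$, take a state attaining~\eqref{eq:rep} at $\one\in\rbb^j$.
\item For $j$ with $\kappa_j=\kappa_\infty$, take $c_j=\kappa_\infty$, $z_j=1$ and $\sigma_j=0$. This case excludes $j=1$, by (a).
\end{itemize}
In each case set $f_j=\infty$ outside $\{1,z_j\}$. For all $j,d\ge1$ we then have
\begin{equation}
 c_j+j\sigma_j=\kappa_j,\qquad c_j+d\sigma_j\ge\kappa_d,\qquad c_j\ge z_j\kappa_d. \label{eq:lines}
\end{equation}
It follows that $z_j\le1$, and that $\sigma_j=0$ exactly when $\kappa_j=\kappa_\infty$.

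\emph{Step 2: breaking ties.} Let $d_*$ be the least $j$ with $\kappa_j=\kappa_\infty$, if there is one. Put
\[
 (A_j,B_j)=\begin{cases}(1+j^2,\ 2j),&\sigma_j>0,\\ (-d_*^2-2/j,\ -1/j^2),&\sigma_j=0.\end{cases}
\]
Then
\[
 A_j-dB_j=\begin{cases}1-d^2+(j-d)^2,&\sigma_j>0,\\ -d_*^2-1/d+(j-d)^2/(dj^2),&\sigma_j=0.\end{cases}
\]
Let $\xi_d=A_d-dB_d$. We have $\xi_1=0$ and $\xi_d\le0$ for all $d$. We claim that
\begin{equation}
 j\ne d\ \text{ and }\ c_j+d\sigma_j=\kappa_d\quad\Longrightarrow\quad A_j-dB_j>\xi_d. \label{eq:tie}
\end{equation}
This is immediate if $\sigma_j$ and $\sigma_d$ are both positive or both zero. If $\sigma_j=0$, the hypothesis gives $\kappa_d=\kappa_\infty$, so $\sigma_d=0$ as well. If $\sigma_j>0=\sigma_d$, then~\eqref{eq:lines} gives $\kappa_{d-1}\le\kappa_d-\sigma_j<\kappa_\infty$. Hence $d=d_*$ and $A_j-dB_j>-d_*^2>\xi_d$. This proves the claim. Define
\[
 \pi_d(t)=\exp(-\kappa_dt-\xi_dt^p)\ge e^{-\kappa_dt}.
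\]

\emph{Step 3: the blocks.} In block $Q_j$, given $s$, each term is independently \emph{marked} with probability $\exp(-\sigma_js+B_js^p)$. This probability tends to zero as $s\to\infty$. Marked terms have label $1$, and unmarked terms have label $z_j$.

For $j=1$, take $w_1(s)=\exp(-c_1s-A_1s^p)$. A marked term equals $s$. An unmarked term equals $(\alpha s+s^\beta Z_i^s)_+$, where $Z_i^s$ is $Z_i$ truncated to $[-\log s,\log s]$. The sequence $\bm Z$ is independent of the marks.

For $j\ge2$, we have $S_j(u\one)\to0$ as $u\to\infty$, so $m(\infty)=0$ for $\Lambda_j$-almost every $m$. Thus $m$ is the survival function of a measure $\mu_m$ on $\rbb$, and $S_j$ is the survival function of
\[
 \nu_j=\int\mu_m^{\otimes j}\,\Lambda_j(\mathrm dm).
\]
Let $J_s=[-\log s,\log s]$. Draw $m$ with probability proportional to $\mu_m(J_s)^j\Lambda_j(\mathrm dm)$. Given $m$, draw $V_1,V_2,\ldots$ independently from $\mu_m$ conditioned on $J_s$. This sequence is exchangeable, and its first $j$ terms have law $\nu_j$ conditioned on the cube $J_s^j$. Take it independent of the marks. A marked term equals $s+V_i$, an unmarked term equals $(z_js-s^q)_+$, and
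\[
 w_j(s)=\nu_j(J_s^j)\exp(-c_js-A_js^p).
\]
For large $s$, the factor $\nu_j(J^j_s)$ lies between a positive constant and $s^{\kappa_j}$.

Start each block at a sufficiently large $s_0$. Then $Q_j$ follows $(c_j,f_j)$. The extra requirements for $c_j=0$ hold because then $z_j=0$ and $A_j\ge2$, while $\beta<p$.

\emph{Step 4: negligible contributions.} Fix $d\ge1$ and let $E_t=\{\Yd>t\one\}$. We show that every contribution to $E_t$ is $o(\pi_d(t))$, except that of $Q_d$ with all $d$ terms marked.

Consider first the basic block of a finite compatible state. Labels $\ab$ can contribute only if $u=\min_ia_i>0$ and $s>t/u$. Corollary~\ref{cor:kappa}(ii) gives $C(\ab)\ge\kappa_du$, so their mass is
\begin{equation}
 O\big(\exp\{-\kappa_dt-(t/u)^q\}\big). \label{eq:basicneg}
\end{equation}

Next, suppose that one of the $d$ terms in $Q_j$ is unmarked. For $j\ge2$, the event $E_t$ then requires $z_j>0$ and $s>(t+t^q)/z_j$. By~\eqref{eq:lines}, its mass is at most $\exp\{-\kappa_d(t+t^q)+O(t^p)\}$. For $j=1$ and $\alpha>0$, it requires $s>t/\alpha-o(t^p)$, and its mass is at most $\exp\{-\kappa_dt-2t^p+o(t^p)\}$. For $j=1$ and $\alpha=0$, it requires $s^\beta\log s>t$, and its mass decays faster than any exponential. Each of these bounds is $o(e^{-\kappa_dt})$.

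Finally, if all $d$ terms in $Q_j$ are marked, then $E_t$ requires $s+\log s>t$. Its mass is at most
\[
 \exp\{-(c_j+d\sigma_j)t-(A_j-dB_j)t^p+O(\log t)\}.
\]
For $j\ne d$ this is $o(\pi_d(t))$, by~\eqref{eq:lines} and~\eqref{eq:tie}.

\emph{Step 5: the dominant contribution.} In $Q_1$, the event that the first term is marked has density $e^{-s}$ in $s$. Hence $Q_1(Y_1>t)\sim e^{-t}$.

Let $d\ge2$. By the homogeneity of $\nu_d$, the part of $Q_d$ in which the first $d$ terms are marked gives $\Yd$ the measure $k(\yb)\nu_d(\mathrm d\yb)$, where
\[
 k(\yb)=\int_{s_0}^\infty e^{-\xi_ds^p}\,1\{\max_i|y_i-s|\le\log s\}\dd s.
\]
Its mass on $\{\Yd>t\one+\xb\}$ is $e^{-\kappa_dt}\int_{\yb>\xb}k(t\one+\yb)\,\nu_d(\mathrm d\yb)$. For fixed $\yb$,
\[
 \frac{k(t\one+\yb)}{2e^{-\xi_dt^p}\log t}\to1.
\]
To dominate this ratio, put $u=\min_iy_i$. For large $t$, the integral defining $k(t\one+\yb)$ is confined to $|s-t-u|\le2\log(t+u)$. Since $p<1$, the ratio is at most a constant times $e^{u/2}$, uniformly in $\yb>\xb$. This bound is integrable over $\{\yb>\xb\}$, because $\nu_d\{\min_iy_i>v\}=e^{-\kappa_dv}$ and $\kappa_d\ge1$. Together with Step~4, dominated convergence gives
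\begin{equation}
 Q_d(\Yd>t\one+\xb)\sim2\,S_d(\xb)\,\pi_d(t)\log t. \label{eq:dom}
\end{equation}

\emph{Step 6: mixing.} Mix the $Q_j$ with the basic blocks used to realize $(g_d)$ in Theorem~\ref{thm:main}. Use Lemma~\ref{lem:mix} to preserve \eqref{U} in every dimension, and to make the total mass of $E_t$ from blocks other than $Q_d$ equal to $o(\pi_d(t))$ for every $d$. All states are compatible, so the mixture $Q$ has limit sets $\{g_d\le1\}$. By~\eqref{eq:dom} it has hidden limits $S_d$.

The marginal tail is $Q(Y_1>t)\sim e^{-t-\ell}$, where $e^{-\ell}$ is the weight of $Q_1$. Standardize by~\eqref{eq:pit}. Then $X_i-Y_i$ is bounded, and it tends to $\ell$ as $Y_i\to\infty$. The limit sets and hidden limits are therefore unchanged.

Given $X_1>t$, with probability tending to one the block is $Q_1$, the first term is marked, and any fixed number of other terms are unmarked. On this event $X_1=s+\ell+o(1)$, and $\bm Z$ is independent of $s$. If $\alpha>0$, then for $i\ge2$
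\[
 X_i-\alpha X_1-(1-\alpha)\ell=s^\beta Z_i+o_{\pbb}(1).
\]
If $\alpha=0$, then $X_i=s^\beta Z_i+O_{\pbb}(1)$ and $\beta>0$. In both cases~\eqref{eq:ce} holds with $a_0=(1-\alpha)\ell$.
\end{proof}

In particular, we obtain the exact range of the Ledford--Tawn coefficients and the conditional slope.

\begin{cor}
\label{cor:range}
Let $\eta_2,\eta_3,\ldots\in(0,1)$ and $\alpha\ge0$. There is an infinite exchangeable sequence with standard exponential margins, hidden limits with coefficients $\eta_d$, and a conditional limit with slope $\alpha$, if and only if $(1/\eta_d)_{d\geq0}$ is non-decreasing and concave and~\eqref{eq:link} holds.
\end{cor}

\begin{proof}
Necessity is contained in Theorem~\ref{thm:nec}. For sufficiency, put $\kappa_d=1/\eta_d$, $\sigma_j=\kappa_{j+1}-\kappa_j$ and $c_j=\kappa_j-j\sigma_j$. Concavity gives $c_j+d\sigma_j\ge\kappa_d$ for all $d\ge0$. Inequality~\eqref{eq:link} gives $\alpha<1$ and $c_1\ge\alpha\kappa_d$ for all $d$.

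Define $f_j(1)=\sigma_j$ for $j\ge1$, $f_1(\alpha)=0$, and $f_j(0)=0$ for $j\ge2$, with all other values infinite. These states form a family $\FC$ to which Proposition~\ref{prop:build} applies. The set $G_d(\FC)$ lies on the finitely many rays through $\{0,\alpha,1\}^d$, so its gauge function satisfies
\[
 g_d(\one)=\min\big\{\inf_j(c_j+d\sigma_j),\ c_1/\alpha\big\}=\kappa_d,
\]
where the last entry is omitted if $\alpha=0$. Also $g_2(1,\alpha)=1$. Apply Theorem~\ref{thm:suff} with $S_d(\xb)=e^{-\kappa_d\bar x}$, $\beta=1/2$ and independent exponential $Z_i$.
\end{proof}

\subsection{Exponent measures}

If $g_2(1,1)>1$, the limits~\eqref{eq:mrv} vanish for $d\ge2$. In the remaining case, the limit sets place no restriction on them.

\begin{prop}
\label{prop:ad}
Let $(g_d)$ satisfy the conditions of Theorem~\ref{thm:main}, with $g_2(1,1)=1$. Let $\bm W$ be any infinite exchangeable sequence with standard exponential margins for which the limits $\chi_d$ in~\eqref{eq:mrv} exist. Then some infinite exchangeable sequence with standard exponential margins has both the limit sets $\{g_d\le1\}$ and the limits $\chi_d$.
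\end{prop}

\begin{proof}
By Corollary~\ref{cor:kappa}(i), $\kappa_d=1$ for all $d\ge1$. Hence the state with $c=1$, $f(1)=0$ and $f=\infty$ elsewhere is compatible. It is followed by the block $Q_0$ with
\[
 w(s)=e^{-s-s^p},\qquad Y_i^s=s+W_i\,1\{W_i\le\log s\}.
\]
Consider the event $\{\Yd>t\one+\xb\}$, and fix $R>\max_i|x_i|$. The values $s\ge t-R$ contribute $O(w(t))$. For $u=t-s>R$, the event requires $u\le\log t+R$, and it has probability $\pbb(\bm W_{1:d}>u\one+\xb)+O(1/t)$. In this range $w(t-u)\sim w(t)e^u$ uniformly. Integrating over $u$, and letting first $t$ and then $R$ tend to infinity, we find
\[
 Q_0(\Yd>t\one+\xb)=\{\chi_d(\xb)+o(1)\}\,w(t)\log t.
\]
By~\eqref{eq:basicneg}, each basic block contributes $o(w(t))$. Mixing by Lemma~\ref{lem:mix} gives a law $Q$ with the required limit sets and
\[
 Q(\Yd>t\one+\xb)/Q(Y_1>t)\to\chi_d(\xb).
\]
For $d=1$ this reads $H(t+x)/H(t)\to e^{-x}$. The standardization~\eqref{eq:pit} therefore yields~\eqref{eq:mrv}.
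\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{States of familiar models}

For the following models, taken from \citet{NW22}, one state for each $c\ge0$ is enough.

\paragraph{Gaussian copula:} With common correlation $\rho\in[0,1)$ and correlation matrix $\Sigma$,
\begin{equation}
 g_d(\xb)=(\xb^{1/2})^\top\Sigma^{-1}\xb^{1/2}=\min_{c\ge0}\Big\{c+\sum_{i=1}^d\frac{(\sqrt{x_i}-\sqrt{\rho c})^2}{1-\rho}\Big\}. \label{eq:gauss}
\end{equation}
Here $\eta_d=\{1+(d-1)\rho\}/d$. The bound~\eqref{eq:link} equals $2\rho^2/(1+\rho)$, and the slope is $\rho^2$.

\paragraph{Logistic generalized Pareto copula:} For $\theta\in(0,1)$, take $f(x)=(x-c)/\theta$ when $x\ge c$, and $f=\infty$ otherwise. This gives $g_d(\xb)=\theta^{-1}\sum_ix_i+(1-d/\theta)\min_ix_i$.

\paragraph{Additive common factor:} Consider $\gamma S+V_i$, with independent standard exponential variables and $\gamma\in(0,1)$. The states have $f(x)=x-\gamma c$ when $x\ge\gamma c$, and $f=\infty$ otherwise. Hence $g_d(\one)=\min(d,1/\gamma)$.

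\subsection{Extendibility for $d=2$ and $d=3$}

By Corollary~\ref{cor:two}, every convex symmetric bivariate limit set comes from an infinite exchangeable sequence. This includes the gauge function
\[
 g_2(x,y)=\max\{|x-y|/\theta,\ (x+y)/(2-\theta)\},\qquad0<\theta<1,
\]
which \citet{NW22} use to define a bivariate density. It has $\kappa_2=2/(2-\theta)$ and $g_2(1,1-\theta)=1$, so Corollary~\ref{cor:kappa}(iii) gives $\kappa_d\le\kappa_2$. Every exchangeable extension that has limit sets therefore has $1/g_d(\one)=1-\theta/2$ for all $d\ge2$. Here the bivariate geometry fixes the decay rate of joint exceedances of every order.

In contrast, example (iv) of their Figure~2 has $\eta_2<1/2$ and $\alpha>0$. It has no infinite exchangeable extension.

Convexity is not enough when $d=3$. Let $g_3(\xb)=\max(\max_ix_i,\ \sum_ix_i/2)$, whose bivariate margins are all extendible. Take $\xb=(1,1,0)$ and the scheme that chooses $(2,1,0)$ or $(0,1,2)$ with equal probability. The left side of~\eqref{eq:res} is $5/4$ and the right side is $1$.

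\subsection{Generalized Gaussian gauge functions}

Gauge functions of generalized Gaussian type are used for spatial data \citep{KW25}. With $\Sigma$ as in~\eqref{eq:gauss} and $\nu>0$, consider
\[
 g_d(\xb)=\{(\xb^{1/\nu})^\top\Sigma^{-1}\xb^{1/\nu}\}^{\nu/2}.
\]
By~\eqref{eq:gauss}, these functions are symmetric and consistent, and the quadratic form satisfies~\eqref{eq:res}. For $\nu\le2$, Jensen's inequality shows that $g_d$ does too.

For $\nu>2$, consider the vector with $k$ ones and $k$ zeros. Its quadratic form is at least $k/2$, so its gauge is at least $(k/2)^{\nu/2}$. The scheme that chooses $(k,k)$ with probability $1/k$, and $(0,0)$ otherwise, would bound this gauge by $kg_2(1,0)$. This fails for large $k$.

The family therefore comes from an infinite exchangeable sequence if and only if $\nu\le2$. For $\nu>2$ it is still realized by an exchangeable vector of each finite length, by Section~\ref{sec:finite}. This contrasts with distributions, for which extendibility to every finite length implies infinite extendibility.

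\section{Discussion}
\label{sec:disc}

Symmetry and consistency under marginalization are not enough for a family of gauge functions to describe an infinite exchangeable model. The missing condition is the resampling inequality. Formula~\eqref{eq:rep} gives a way to build families that satisfy it. Concavity of $1/\eta_d$ and inequality~\eqref{eq:link} give checks on any conditionally independent and identically distributed model, using coefficients that are already estimated in practice.

Theorem~\ref{thm:suff} also shows that the limit sets alone do not determine the scale index $\beta$. Nor do they determine which solution of $g_2(1,\alpha)=1$ is the slope. Proposition~5 of \citet{NW22} concerns these quantities under convergence assumptions on the density, which our constructions are not required to satisfy. We have not determined which further links those assumptions create.

Our sufficiency result leaves out conditional limits with $\alpha=\beta=0$, with $\beta\notin[0,1)$ or with other forms of normalization. When $\eta_2=1$, we have treated the exponent measures but not the hidden or conditional limits. Beyond exchangeable sequences, H\"older's inequality gives constraints for nested factor models and exchangeable arrays. Whether these constraints characterize the limit sets of such models is open.

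\end{document}
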